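\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\e}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Null controllability of a coupled parabolic system]
{A short proof of two null controllability theorems for a coupled degenerate and non-degenerate parabolic system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the heat equation on $(0,1)$ coupled to the degenerate equation with diffusion $x^\alpha$, $0<\alpha<2$, through bounded coefficients that depend only on time. We give a short proof of the two null controllability theorems stated for this system by Liu, Wu and Yang. In the first, the two equations are controlled on disjoint open sets during a common set of times of positive measure. In the second, the control switches between the equations, and on some time interval the coefficient through which the controlled equation acts on the other has a fixed sign and stays away from zero. Both follow from one observability inequality, obtained from the Dirichlet quotient, a multiplier identity and analyticity in space. The proof needs no Carleman estimate, spectral inequality or eigenfunction expansion. It also avoids a gap in the original argument.
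\end{abstract}

\maketitle

\section{Introduction}

Coupled parabolic systems are harder to control when their equations have different principal parts, since a weight or a basis adapted to one equation need not suit the other. Degeneracy adds to this difficulty. In \cite{CT}, cascade systems of two equations with the same degenerate diffusion were shown to be null controllable. In \cite{AAHM}, a common Carleman weight was found for fully coupled systems with diffusions $x^{\alpha_1}$ and $x^{\alpha_2}$, where $\alpha_1,\alpha_2\in(0,1)$. In both works the control is available at all times. Controls on measurable sets were obtained for uniformly parabolic problems in \cite{PW,AEWZ,EMZ}, and recently in \cite{Zhu,WZ} for the scalar heat equation with a bounded potential and an arbitrary space-time set of positive measure.

In switching control, several actuators are present but only one works at a time; see \cite{Zua}. Liu, Wu and Yang \cite{LWY} studied this problem, and control from measurable sets of times, for a heat equation coupled to a weakly or strongly degenerate one. Their argument starts from the spectral inequalities for the two operators \cite{LR,BP}, which come from Carleman estimates. It continues with a telescoping series at a density point for one theorem and with a Lebeau--Robbiano construction for the other. We know of no other treatment of these two theorems. Here we prove both from a single estimate, using only textbook tools.

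We first fix the notation. Let $T>0$, $I=(0,1)$ and $\alpha\in(0,2)$. Let $G_1,G_2\subset I$ be nonempty, open and disjoint. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of both $L^2(I)$ and $\cH=L^2(I)^2$, and $|E|$ for the Lebesgue measure of $E$. Put $V_1=H_0^1(I)$. Let $V_2$ be the space of $f\in L^2(I)$ that are locally absolutely continuous on $(0,1]$ and satisfy $x^{\alpha/2}f_x\in L^2(I)$, $f(1)=0$ and, when $\alpha<1$, $f(0)=0$. Define
\begin{align*}
Af&=f_{xx}, & \cD(A)&=H^2(I)\cap V_1,\\
\bar Af&=(x^\alpha f_x)_x, & \cD(\bar A)&=\{f\in V_2:\ (x^\alpha f_x)_x\in L^2(I),\ (x^\alpha f_x)(0)=0\text{ if }\alpha\ge1\}.
\end{align*}
Let $a,b,c,d\in L^\infty(0,T;\R)$, and let $M$ be an essential bound for the operator norm of the matrix $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$. For measurable sets $E,F\subset(0,T)$, the controlled system is
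\begin{equation}\label{eq:sys}
\begin{cases}
y_t=Ay+ay+bz+\chi_E\chi_{G_1}u &\text{in } I\times(0,T),\\
z_t=\bar Az+cy+dz+\chi_F\chi_{G_2}u &\text{in } I\times(0,T),\\
y(0)=y_0,\quad z(0)=z_0,
\end{cases}
\end{equation}
with the boundary conditions contained in $\cD(A)$ and $\cD(\bar A)$.

In the first result, both equations are controlled during the same set of times.

\begin{theorem}\label{thm:meas}
Let $F=E$ and $|E|>0$. For every $(y_0,z_0)\in\cH$ there is $u\in L^\infty(0,T;L^2(G_1\cup G_2))$ for which the solution of \eqref{eq:sys} satisfies $y(T)=z(T)=0$, and
\[
\|u\|_{L^\infty(0,T;L^2(G_1\cup G_2))}\le e^{C|E|^{-k}}\big(\|y_0\|+\|z_0\|\big).
\]
The positive constants $C$ and $k$ depend only on $T,\alpha,M,G_1,G_2$.
\end{theorem}

In the second result, $E$ and $F$ may be disjoint. We assume one of the following conditions, for some $\nu>0$.
\begin{itemize}
\item[$(H_1)$] $E$ contains a nonempty open interval on which $c\ge\nu$ a.e., or on which $c\le-\nu$ a.e.
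\item[$(H_2)$] $F$ contains a nonempty open interval on which $b\ge\nu$ a.e., or on which $b\le-\nu$ a.e.
\end{itemize}

\begin{theorem}\label{thm:switch}
Assume $(H_1)$ or $(H_2)$. There is $C>0$ such that for every $(y_0,z_0)\in\cH$ some $u\in L^2(0,T;L^2(G_1\cup G_2))$ steers the solution of \eqref{eq:sys} to $y(T)=z(T)=0$, with
\[
\|u\|^2_{L^2(0,T;L^2(G_1\cup G_2))}\le C\big(\|y_0\|^2+\|z_0\|^2\big).
\]
\end{theorem}

Both results follow by duality from estimates for the adjoint system
\begin{equation}\label{eq:adj}
\begin{cases}
-w_t=Aw+aw+cp &\text{in } I\times(0,T),\\
-p_t=\bar Ap+bw+dp &\text{in } I\times(0,T),\\
(w(T),p(T))=(w_T,p_T)\in\cH.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:obs1}
There are $C,k>0$, depending only on $T,\alpha,M,G_1,G_2$, such that for every measurable $E\subset(0,T)$ with $|E|>0$ and every solution of \eqref{eq:adj},
\[
\big(\|w(0)\|^2+\|p(0)\|^2\big)^{1/2}\le e^{C|E|^{-k}}\int_E\big(\|w(t)\|_{L^2(G_1)}^2+\|p(t)\|_{L^2(G_2)}^2\big)^{1/2}dt.
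\]
\end{theorem}

\begin{theorem}\label{thm:obs2}
Assume $(H_1)$ or $(H_2)$. There is $C>0$ such that every solution of \eqref{eq:adj} satisfies
\[
\|w(0)\|^2+\|p(0)\|^2\le C\Big(\int_E\|w(t)\|_{L^2(G_1)}^2dt+\int_F\|p(t)\|_{L^2(G_2)}^2dt\Big).
\]
\end{theorem}

We add three remarks on earlier work.

\begin{remark}
Theorems \ref{thm:meas} and \ref{thm:switch} contain \cite[Theorems 1.1 and 1.2]{LWY}. There, the dependence on $|E|$ is not explicit, the dependence on the size of the coefficients is left implicit, and in the second theorem $E$ and $F$ are unions of alternating intervals.
\end{remark}

\begin{remark}
There is a reason beyond brevity to avoid eigenfunctions. Let $e_i$ and $\bar e_i$ be the normalized eigenfunctions of $-A$ and $-\bar A$, and let $\bar\lambda_i$ be the eigenvalues of $-\bar A$. The proofs in \cite{LWY} let each pair $(\langle w,e_i\rangle,\langle p,\bar e_i\rangle)$ evolve independently of the others. But the two bases differ, so the coupling mixes the modes. For example, take $a=c=d=0$, $b=1$, $w_T=e_1=\sqrt2\sin\pi x$ and $p_T=0$. For large $i$,
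\[
\langle p(0),\bar e_i\rangle=\frac{e^{-\pi^2T}-e^{-\bar\lambda_iT}}{\bar\lambda_i-\pi^2}\,\langle e_1,\bar e_i\rangle .
\]
Since $(x^\alpha e_1')'$ does not vanish at $x=1$, we have $e_1\notin\cD(\bar A^2)$, and therefore $p(0)\notin\cD(\bar A^3)$. This contradicts the exponential decay of high modes in \cite[Lemma 3.1]{LWY}, and also the finite expansion used to prove \cite[Proposition 4.1]{LWY}. We use no result of \cite{LWY}.
\end{remark}

\begin{remark}
The idea of the proof is as follows. If the observation is very small at some time, then by analyticity the solution is concentrated near $x=0$ and $x=1$ at that time. A multiplier identity shows that such a function is far from being an eigenfunction. This forces its Dirichlet quotient to fall quickly, which can happen only on a small set of times.

The separate tools are known. The inequality for the Dirichlet quotient comes from the theory of backward uniqueness \cite{AN,BT}; quotients of this kind are used for observability in \cite{PW,Zhu}. The negative term in that inequality is played against spatial concentration in \cite[Section 4]{WZ}, for a Gaussian frequency of the scalar heat equation. Lemma \ref{lem:mult} is a resolvent estimate proved by Rellich's multiplier; for resolvent conditions in the control of autonomous parabolic equations, see \cite{DM}. Lemma \ref{lem:anal} uses the parameter trick of Masuda and Angenent (see \cite{Ang}). Observation through propagation of smallness for analytic functions follows \cite{AE,AEWZ,EMZ}. Section \ref{sec:switch} combines the usual elimination of one component, found in \cite{dT} and also in \cite{LWY}, with an iteration of the kind used in \cite{Mil}. Our contribution is the way the tools are combined in Proposition \ref{prop:few}, and the deduction of observability from it.
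\end{remark}

Section \ref{sec:aux} contains the notation and two elementary lemmas. Theorems \ref{thm:obs1} and \ref{thm:meas} are proved in Section \ref{sec:meas}. Theorems \ref{thm:obs2} and \ref{thm:switch} are deduced in Section \ref{sec:switch}.

\section{Notation and auxiliary results}\label{sec:aux}

In Sections \ref{sec:aux} and \ref{sec:meas}, constants depend only on $T,\alpha,M,G_1,G_2$, and $C$ may change from line to line. The disjointness of $G_1$ and $G_2$ is used only in the duality arguments.

Set $\beta_1=0$, $\beta_2=\alpha$ and $\cV=V_1\times V_2$. It is standard (see \cite{CMV}) that $L=\operatorname{diag}(-A,-\bar A)$ is the self-adjoint operator on $\cH$ associated with the closed form
\[
Q(v)=\sum_{j=1}^2\int_0^1x^{\beta_j}|\partial_xv_j|^2dx,\qquad v\in\cV.
\]
For $f\in V_j$ we have $\int_\e^1f^2\le-2\int_\e^1xff_x$, because $f(1)=0$. Hence $\|f\|\le2\|xf_x\|$, and
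\begin{equation}\label{eq:hardy}
Q(v)\ge\tfrac14\|v\|^2 .
\end{equation}

Given a solution of \eqref{eq:adj}, put $U(t)=(U_1,U_2)(t)=e^{-Mt}(w,p)(T-t)$. Then
\begin{equation}\label{eq:U}
U_t+LU=K(t)U,\qquad K(t)=\begin{pmatrix}a-M&c\\ b&d-M\end{pmatrix}(T-t),
\end{equation}
where $|K|\le2M$ and $K\xi\cdot\xi\le0$ for $\xi\in\R^2$. By the usual regularity theory for self-adjoint operators, $U\in C([0,T];\cH)$, and $U\in H^1(t_0,T;\cH)\cap L^2(t_0,T;\cD(L))$ for each $t_0>0$. Moreover, $Q(U)$ is absolutely continuous on $[t_0,T]$ with derivative $2\langle LU,U_t\rangle$. We write
\[
m(t)=\|U(t)\|,\qquad g(t)=\big(\|U_1(t)\|^2_{L^2(G_1)}+\|U_2(t)\|^2_{L^2(G_2)}\big)^{1/2}.
\]
Then $g\le m$, and $m$ is nonincreasing because $(m^2)'\le-2Q(U)$.

For $v\in\cD(L)$ with $\|v\|=1$, define
\begin{equation}\label{eq:NR}
N=Q(v)\ge\tfrac14,\qquad R=\frac{\|(L-N)v\|^2}{N}.
\end{equation}
Thus $N$ is the Dirichlet quotient, and $R$ measures how far $v$ is from being an eigenfunction.

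\begin{lemma}\label{lem:freq}
Suppose $m(t_1)>0$, and let $N(t),R(t)$ correspond to $v(t)=U(t)/m(t)$. Then, a.e.\ on $(0,t_1)$,
\begin{equation}\label{eq:freq}
N\le-(\log m)'\le N+2M,\qquad (\log N)'\le16M^2-R.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:U} gives $-(\log m)'=N-\langle Kv,v\rangle$, which proves the first claim. Differentiating $N=Q(U)/m^2$ and using $\langle(L-N)v,v\rangle=0$, we find
\[
N'=2\langle(L-N)v,U_t/m\rangle=-2\|(L-N)v\|^2+2\langle(L-N)v,Kv\rangle\le-\|(L-N)v\|^2+4M^2.
\]
Divide by $N\ge1/4$.
\end{proof}

The next lemma says that $R$ is large when $v$ is concentrated near the endpoints.

\begin{lemma}\label{lem:mult}
Let $v\in\cD(L)$, $\|v\|=1$ and $0<\delta\le1/4$. Then
\[
2-\alpha\le2\delta^{1-\alpha/2}\sqrt R+8\int_\delta^{1-\delta}\big(|v|^2+|v_x|^2\big)dx.
\]
\end{lemma}

\begin{proof}
Let $q$ be continuous, equal to $x$ on $[0,\delta]$, equal to $x-1$ on $[1-\delta,1]$, and affine in between. Then $|q|\le\min\{x,1-x,\delta\}$ and $q'\ge1-2\chi_{(\delta,1-\delta)}$. Put $h_j=x^{\beta_j}(v_j')^2+Nv_j^2$, so that $\int_0^1(h_1+h_2)=2N$. Direct differentiation gives
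\[
(qh_j)'=q'h_j-\beta_j\frac qx\,x^{\beta_j}(v_j')^2-2qv_j'\,\big((L-N)v\big)_j .
\]
Since $h_j$ is integrable and $|q|\le\min\{x,1-x\}$, the product $qh_j$ tends to zero along some sequence approaching $0$ and along some sequence approaching $1$. So integration over $I$ produces no boundary terms. Summing over $j$ and using $\beta_jq/x\le\alpha$, we obtain
\[
2\langle qv_x,(L-N)v\rangle\ge(2-\alpha)N-2\int_\delta^{1-\delta}\big(|v_x|^2+N|v|^2\big)dx .
\]
As $q^2\le\delta^{2-\alpha}x^{\beta_j}$, we have $\|qv_x\|\le\delta^{1-\alpha/2}\sqrt N$. The left side is therefore at most $2\delta^{1-\alpha/2}N\sqrt R$. Divide by $N\ge1/4$.
\end{proof}

We also recall two classical theorems.

\smallskip
\noindent\emph{Lions' theorem} \cite[Chapter 3]{LM}. Complexify $\cV\subset\cH\subset\cV'$. Let $\cB(\tau):\cV\to\cV'$, $0<\tau<\rho$, be weakly measurable and uniformly bounded, with $\Re\langle\cB(\tau)Y,Y\rangle\ge\frac14Q(Y)-\lambda\|Y\|^2$ for some $\lambda$. Then $Y\mapsto(Y_\tau+\cB Y,Y(0))$ is an isomorphism from $L^2(0,\rho;\cV)\cap H^1(0,\rho;\cV')$ onto $L^2(0,\rho;\cV')\times\cH$. The first space embeds in $C([0,\rho];\cH)$, and solutions of $Y_\tau+\cB Y=0$ satisfy $\|Y(\rho)\|\le e^{\lambda\rho}\|Y(0)\|$.

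\smallskip
\noindent\emph{The two-constants theorem} \cite[Section 4.3]{Ran}. Let $S_r=\{s\in\mathbb C:|\Im s|<r\}$, and let $\omega\subset\R$ be a compact interval of positive length. Let $\mu$ be the harmonic measure of $\omega$ in $S_r\setminus\omega$, extended by $1$ on $\omega$. It is positive and continuous in $S_r$ and harmonic off $\omega$. If $f$ is holomorphic in $S_r$, $|f|\le1$ there, and $|f|\le\e\le1$ on $\omega$, then $|f(s)|\le\e^{\mu(s)}$ in $S_r$.

\section{Observability and null controllability from measurable sets of times}\label{sec:meas}

\subsection{Preliminary observation estimates}

We use the variable $s\in\R$ defined by $x=X(s)=e^s/(1+e^s)$. Note that $X'=X(1-X)$. The next lemma is the place where it matters that $K$ does not depend on $x$.

\begin{lemma}\label{lem:anal}
There is $r\in(0,1]$ with the following property. For $0<\rho\le1$ and $\rho<t\le T$, the function $f(s)=X'(s)\,U(X(s),t)$ extends holomorphically to $S_r$, and $|f|\le e^{C/\rho}m(t-\rho)$ there.
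\end{lemma}

\begin{proof}
\emph{Step 1. A moving change of variable.} Translation by $\sigma$ in the variable $s$ corresponds to the map
\[
\Phi_\sigma(x)=\frac{xe^\sigma}{1-x+xe^\sigma},\qquad\text{which satisfies}\quad\partial_\sigma\Phi_\sigma=x(1-x)\,\partial_x\Phi_\sigma .
\]
For real $\sigma$ this is a smooth diffeomorphism of $[0,1]$ fixing the endpoints, so composition with it preserves $\cV$. For real $\zeta$ and $0\le\tau\le\rho$, write $\Phi=\Phi_{\zeta\tau/\rho}$ and $Y_\zeta(\tau)=U(t-\rho+\tau)\circ\Phi$. Testing \eqref{eq:U} with $(\varphi/\Phi_x)\circ\Phi^{-1}$, where $\varphi\in\cV$, gives
\begin{equation}\label{eq:Y}
\partial_\tau Y_\zeta+\cB_\zeta(\tau)Y_\zeta=0,\qquad Y_\zeta(0)=U(t-\rho).
\end{equation}
Here, with $P_j=(\Phi/x)^{\beta_j}\Phi_x^{-2}$ and $K=K(t-\rho+\tau)$,
\[
\langle\cB_\zeta Y,\varphi\rangle=\sum_{j=1}^2\int_0^1x^{\beta_j}P_j\,\partial_xY_j\Big(\partial_x\bar\varphi_j-\frac{\Phi_{xx}}{\Phi_x}\bar\varphi_j\Big)dx-\frac\zeta\rho\langle x(1-x)Y_x,\varphi\rangle-\langle KY,\varphi\rangle .
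\]

\emph{Step 2. Complex values of $\zeta$.} The functions $\Phi_\sigma/x$, $\partial_x\Phi_\sigma$ and $\partial_x^2\Phi_\sigma$ are holomorphic in $\sigma$ near $0$ with values in $C([0,1])$. At $\sigma=0$ they equal $1$, $1$ and $0$. So there is $r\in(0,1]$, independent of $\rho$, such that for complex $|\zeta|<2r$ the coefficients of $\cB_\zeta$ are holomorphic in $\zeta$, with $|P_j-1|\le1/2$ and $|\Phi_{xx}/\Phi_x|\le1$. Both $x^{\beta_j}$ and $x(1-x)$ are at most $x^{\beta_j/2}$. Hence $\cB_\zeta$ is bounded from $\cV$ to $\cV'$, and
\[
\Re\langle\cB_\zeta Y,Y\rangle\ge\tfrac12Q(Y)-C\rho^{-1}Q(Y)^{1/2}\|Y\|\ge\tfrac14Q(Y)-C\rho^{-2}\|Y\|^2 .
\]
By Lions' theorem, \eqref{eq:Y} has a unique solution for all $|\zeta|<2r$, and
\[
\|Y_\zeta(\rho)\|\le B:=e^{C/\rho}m(t-\rho).
\]
The isomorphism in that theorem depends holomorphically on $\zeta$, and so does its inverse. Thus $\zeta\mapsto Y_\zeta(\rho)\in\cH$ is holomorphic.

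\emph{Step 3. Pointwise bounds.} Let $W(s)=U(X(s),t)$. For real $\zeta$ we have $Y_\zeta(\rho)\circ X=W(\cdot+\zeta)$. Apply Cauchy's inequalities at $\zeta=0$. Since $X'(s)\ge e^{-|s|}/4$ on $\R$, the distributional derivatives of $W$ satisfy
\[
\|W^{(n)}\|_{L^2(s_0-1,s_0+1)}\le Ce^{|s_0|/2}B\,n!\,(2r)^{-n}\qquad(s_0\in\R,\ n\ge0).
\]
By Sobolev's inequality, $|W^{(n)}(s_0)|\le Ce^{|s_0|/2}B\,(n+1)!\,(2r)^{-n}$. So the Taylor series of $W$ extend it to $S_r$, with $|W(s)|\le Ce^{|\Re s|/2}B$. Finally, $X'$ is holomorphic in $S_r$ and $|X'(s)|\le Ce^{-|\Re s|}$ there.
\end{proof}

This gives an interpolation inequality whose exponent is a power of the distance to the endpoints.

\begin{proposition}\label{prop:interp}
There is $\kappa\ge1$ such that, for $0<\delta\le1/4$, $0<\rho\le1$ and $\rho<t\le T$,
\[
\sup_{\delta\le x\le1-\delta}\big(|U(x,t)|+|U_x(x,t)|\big)\le\delta^{-2}e^{C/\rho}\,m(t-\rho)^{1-\theta}g(t)^\theta,\qquad\theta=\delta^\kappa .
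\]
\end{proposition}

\begin{proof}
We may assume $m(t-\rho)=1$, so that $g(t)\le1$. Let $f=(f_1,f_2)$ be as in Lemma \ref{lem:anal}. Fix compact intervals $\omega_j$ of positive length with $X(\omega_j)\subset G_j$. We have $\|f_j\|_{L^2(\omega_j)}\le g(t)$, and $|f'|\le e^{C/\rho}$ on $\R$ by Cauchy's inequality. Therefore
\[
\sup_{\omega_j}|f_j|^2\le C\|f_j\|_{L^2(\omega_j)}\|f_j\|_{H^1(\omega_j)}\le e^{C/\rho}g(t).
\]
The two-constants theorem gives $|f_j(s)|\le e^{C/\rho}g(t)^{\mu_j(s)/2}$ in $S_r$, where $\mu_j$ is the harmonic measure of $\omega_j$.

The function $\mu_j$ has a positive lower bound on a fixed rectangle around $\omega_j$. Harnack's inequality along a chain of $O(1+|\Re s|)$ discs then gives $\mu_j(s)\ge e^{-C(1+|\Re s|)}$ for $|\Im s|\le r/2$. So, for a suitable $\kappa$, we have $\mu_j\ge2\delta^\kappa$ when $|\Re s|\le1+\log(1/\delta)$ and $|\Im s|\le r/2$. By Cauchy's inequality again,
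\[
|f(s)|+|f'(s)|\le e^{C/\rho}g(t)^\theta\qquad\text{for real }s\text{ with }|s|\le\log(1/\delta).
\]
If $x=X(s)\in[\delta,1-\delta]$, then $|s|\le\log(1/\delta)$, $X'(s)\ge\delta/2$ and $|X''(s)|\le X'(s)$. Hence $|U|+|U_x|\le C\delta^{-2}(|f|+|f'|)$ at that point.
\end{proof}

We come to the main step. While $m$ decreases by a factor of at most $e^\Lambda$, the ratio $g/m$ is rarely below $e^{-\Lambda}$.

\begin{proposition}\label{prop:few}
Let $\eta=(2-\alpha)/(16\kappa)$. Suppose that $\Lambda>0$, $0\le t_0\le t_1\le T$ and $0<m(t_0)\le e^\Lambda m(t_1)$. Then the set
\[
Z=\{t\in[t_0,t_1]:\ g(t)\le e^{-\Lambda}m(t)\}
\]
satisfies $|Z|\le C\Lambda^{-\eta}$.
\end{proposition}

\begin{proof}
Since $|Z|\le T$, we may assume that $\Lambda$ exceeds a large constant. Put
\[
\ell=\Lambda^{-1/2},\qquad\rho=\Lambda^{-3/4},\qquad\delta=\Lambda^{-1/(8\kappa)} .
\]
As $\eta<1/2$, we may also assume $t_1-t_0>2\ell$. Let $v,N,R$ be as in Lemma \ref{lem:freq}.

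\emph{Step 1. The integral of $R$ is small.} By \eqref{eq:freq}, $\int_{t_0}^{t_1}N\,dt\le\Lambda$. So $N(t_*)\le\Lambda^{3/2}$ for some $t_*\in(t_0,t_0+\ell)$. Integrating the last inequality in \eqref{eq:freq} from $t_*$, and recalling that $N\ge1/4$, we get
\begin{equation}\label{eq:budget}
N\le C\Lambda^{3/2}\ \text{ on }[t_*,t_1],\qquad\int_{t_*}^{t_1}R\,dt\le C\log\Lambda .
\end{equation}

\emph{Step 2. $R$ is large on $Z$.} Let $t\in Z$ with $t\ge t_0+2\ell$. Then $t-\rho\ge t_*$, so \eqref{eq:freq} and \eqref{eq:budget} give $m(t-\rho)\le e^{C\Lambda^{3/4}}m(t)$. Proposition \ref{prop:interp}, in which now $\theta=\Lambda^{-1/8}$, yields
\[
\sup_{\delta\le x\le1-\delta}\big(|v(x,t)|+|v_x(x,t)|\big)\le\delta^{-2}\exp\big(C\Lambda^{3/4}-\Lambda^{7/8}\big).
\]
The right side tends to $0$ as $\Lambda\to\infty$. For large $\Lambda$, the last term in Lemma \ref{lem:mult} is thus at most $(2-\alpha)/2$. Consequently $R(t)\ge(2-\alpha)^2\delta^{\alpha-2}/16$ for almost every such $t$.

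Comparing this with \eqref{eq:budget}, we conclude that
\[
|Z|\le2\ell+C\delta^{2-\alpha}\log\Lambda=2\Lambda^{-1/2}+C\Lambda^{-2\eta}\log\Lambda\le C\Lambda^{-\eta}.\qedhere
\]
\end{proof}

\subsection{The observability inequality and the control}

\begin{proof}[Proof of Theorem \ref{thm:obs1}]
Let $k=1/\eta$. We show that for every $T'\in(0,T]$ and every measurable $E\subset(0,T')$ with $|E|>0$,
\begin{equation}\label{eq:obsU}
m(T')\le e^{C|E|^{-k}}\int_Eg(t)\,dt .
\end{equation}
The theorem follows by taking $T'=T$ and replacing $E$ by $T-E$.

Fix $\e>2|E|^{-1}\int_Eg\,dt$. By Chebyshev's inequality, $E'=\{t\in E:g(t)\le\e\}$ has measure at least $|E|/2$. Suppose that $m(T')>\e$, and write $m(T')=e^\Lambda\e$ with $\Lambda>0$. Since $m$ is continuous and nonincreasing, the sets
\[
J_n=\{t\in[0,T']:\ 2^n\Lambda\le\log(m(t)/\e)\le2^{n+1}\Lambda\},\qquad n\ge0,
\]
are closed intervals, possibly empty, that cover $[0,T']$. On $J_n$ the function $m$ decreases by a factor of at most $e^{2^n\Lambda}$. On $E'\cap J_n$ we have $g\le\e\le e^{-2^n\Lambda}m$. Proposition \ref{prop:few} gives
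\[
\frac{|E|}2\le\sum_{n\ge0}|E'\cap J_n|\le C\sum_{n\ge0}(2^n\Lambda)^{-\eta}\le C\Lambda^{-\eta},
\]
that is, $\Lambda\le C|E|^{-k}$. So $m(T')\le e^{C|E|^{-k}}\e$, and this also holds when $m(T')\le\e$. Let $\e$ decrease to $2|E|^{-1}\int_Eg\,dt$, and absorb the factor $2|E|^{-1}$ into the exponential.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:meas}]
Let $G=G_1\cup G_2$. For a solution of \eqref{eq:adj}, put $\psi=\chi_E\chi_{G_1}w+\chi_F\chi_{G_2}p$. Solutions of \eqref{eq:sys} satisfy
\begin{equation}\label{eq:dual}
\langle y(T),w_T\rangle+\langle z(T),p_T\rangle=\langle y_0,w(0)\rangle+\langle z_0,p(0)\rangle+\int_0^T\!\!\int_Gu\psi\,dx\,dt .
\end{equation}
Since $F=E$ and $G_1\cap G_2=\emptyset$, the integral in Theorem \ref{thm:obs1} is the norm of $\psi$ in $L^1(0,T;L^2(G))$. Hence
\begin{equation}\label{eq:func}
\psi\longmapsto-\langle y_0,w(0)\rangle-\langle z_0,p(0)\rangle
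\end{equation}
is a well-defined linear functional on a subspace of $L^1(0,T;L^2(G))$, of norm at most $e^{C|E|^{-k}}(\|y_0\|+\|z_0\|)$. By the Hahn--Banach theorem it is represented by some $u\in L^\infty(0,T;L^2(G))$ with the same bound. For this $u$, the right side of \eqref{eq:dual} vanishes for all $(w_T,p_T)$. Thus $y(T)=z(T)=0$.
\end{proof}

\section{Observability and null controllability with switching control}\label{sec:switch}

Set $(i,j)=(1,2)$ under $(H_1)$, and $(i,j)=(2,1)$ under $(H_2)$. Let $J$ be the image under $t\mapsto T-t$ of the interval in that condition. Then the entry $K_{ij}$ of $K$ has a fixed sign on $J$, and $|K_{ij}|\ge\nu$ there. Constants may now also depend on $\nu$ and $|J|$. Put
\[
\e=\|U_i\|_{L^2(G_i\times J)} .
\]
Fix a nonempty open interval $G_0$ with $\overline{G_0}\subset G_i$. The proof of \eqref{eq:obsU} did not use disjointness, so \eqref{eq:obsU} holds with both observation sets equal to $G_0$. In this section $k$ is the corresponding exponent.

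\subsection{Observation of one component}

\begin{proposition}\label{prop:one}
If $t_0,\ell>0$ and $(t_0,t_0+\ell)\subset J$, then
\[
m(t_0+\ell)^2\le e^{C\ell^{-k}}\e\,m(t_0).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:U}, $Q(U)'\le-\|LU\|^2+4M^2m^2$ and $\int_{t_0}^TQ(U)\,dt\le m(t_0)^2/2$. Multiply the first inequality by $t-t_0$, integrate, and use $U_t=KU-LU$. This gives
\begin{equation}\label{eq:smooth}
\int_{t_0}^T(t-t_0)\big(\|LU\|^2+\|U_t\|^2\big)dt\le Cm(t_0)^2 .
\end{equation}

Let $E_0=(t_0+\ell/2,t_0+3\ell/4)$. Choose a smooth cutoff $\xi(x,t)=\xi_1(x)\xi_2(t)$ with values in $[0,1]$, compactly supported in $G_i\times(t_0+\ell/4,t_0+\ell)$ and equal to $1$ on $G_0\times E_0$. We take $\xi_1$ independent of $t_0$ and $\ell$, and $|\xi_2'|\le C/\ell$. With $L_i=-\partial_x(x^{\beta_i}\partial_x)$, the $i$th equation of \eqref{eq:U} reads $K_{ij}U_j=(\partial_t+L_i-K_{ii})U_i$. Multiplying by $\xi U_j$ and integrating by parts, we get
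\[
\nu\iint\xi U_j^2\,dx\,dt\le\Big|\iint U_i\,(-\partial_t+L_i-K_{ii})(\xi U_j)\,dx\,dt\Big|\le C\ell^{-1/2}\e\,m(t_0).
\]
The last inequality follows from \eqref{eq:smooth}, because $\|LU\|$ controls the $H^2$ norm of $U$ on compact subintervals of $I$. Also $\iint\xi U_i^2\,dx\,dt\le\ell^{1/2}\e\,m(t_0)$. Hence
\[
\int_{E_0}\int_{G_0}|U|^2\,dx\,dt\le C\ell^{-1/2}\e\,m(t_0).
\]
Now apply \eqref{eq:obsU} with $T'=t_0+\ell$, the set of times $E_0$ and both observation sets equal to $G_0$, and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The observability inequality and the control}

\begin{proof}[Proof of Theorem \ref{thm:obs2}]
Let $\gamma=(2/3)^{1/k}$ and $\tau_n=\inf J+\gamma^n|J|$ for $n\ge0$. Proposition \ref{prop:one} on $(\tau_{n+1},\tau_n)$ gives, with $C_1$ independent of $n$,
\[
m(\tau_n)\le\big(e^{C_1(3/2)^n}\e\big)^{1/2}m(\tau_{n+1})^{1/2}.
\]
Since $\sum_{n\ge0}2^{-n-1}(3/2)^n=2$, iteration yields
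\[
m(T)\le m(\tau_0)\le e^{2C_1}\e^{1-2^{-n}}m(0)^{2^{-n}}\qquad(n\ge1).
\]
Letting $n\to\infty$, we obtain $m(T)\le e^{2C_1}\e$. This proves the theorem, because $m(T)=e^{-MT}\|(w(0),p(0))\|$, while $\e\le\|w\|_{L^2(G_1\times E)}$ under $(H_1)$ and $\e\le\|p\|_{L^2(G_2\times F)}$ under $(H_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:switch}]
By Theorem \ref{thm:obs2} and $G_1\cap G_2=\emptyset$, the functional \eqref{eq:func} is well defined on a subspace of $L^2(0,T;L^2(G))$, with norm at most $C(\|y_0\|^2+\|z_0\|^2)^{1/2}$. It is therefore represented by some $u\in L^2(0,T;L^2(G))$ with the same bound. Then \eqref{eq:dual} gives $y(T)=z(T)=0$.
\end{proof}

\end{document}
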